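# The Asymptotic Memory Capacity of the Generalized Hopfield Network with Error Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Hopfield network (GHN) of $n$ neurons can hold about $2n$ random bipolar patterns as stable states. This paper determines the capacity when each pattern only has to lie within $r$ bits of a stable state. For $r=(\rho+o(1))\log_3\log n$ with $0\le\rho<1$, the capacity is $\max\{2,1/(1-\rho)\}\,n$. Hence the bound $2n$ persists up to $r\sim\frac12\log_3\log n$ and no further. More precisely, if $m/n$ tends to a constant greater than $2$, the least tolerance at which $m$ random patterns can be stored is $(1-n/m)\log_3\log n+O(1)$ with probability tending to one.

**Key words.** associative memory, asymptotic memory capacity, error tolerance, Hopfield network, random sign matrix

## 1. Introduction

The memory capacity of the Hopfield network [1] depends on how accurately the patterns must be stored. Under the outer-product rule, only about $n/(4\log n)$ random patterns can all be stable [2]. If a stable state may differ from its pattern in a small fraction of the bits, the same rule handles a number of patterns linear in $n$ [3–5].

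In the generalized Hopfield network (GHN), any weight matrix with zero diagonal is allowed. Ma [6] placed its capacity for exact storage between $n-1$ and $2n$. The main theorem of Wu, Ma and Cheng [7] gives the value $2(n-1)$, in agreement with the results of Cover [8] and Gardner [9] on a single neuron. Recent work on a single neuron with discrete inputs includes [10, 11]. Errors in a neuron's response to the *given* patterns were studied in [12, 13]. Asking for a stable state *near* each pattern is a different problem, because the nearby states also serve as inputs and may be chosen together with the weights. To our knowledge, the capacity of the GHN in this sense has not been determined.

Here we determine it. We show that the bound $2n$ holds even when a slowly growing number of bits may be wrong in every pattern, we locate the tolerance at which this bound fails, and we find the capacity beyond that point. Section 2 states the results. Section 3 develops the lemmas, Section 4 deduces the theorems from them, and Section 5 concludes.

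## 2. The Main Theorem

As in [7], a GHN of $n$ neurons is given by a real $n\times n$ matrix $\mathbf W=(w_{ij})$ with $w_{ii}=0$, and all thresholds are zero. A state $x\in\{-1,1\}^n$ is *stable* if

$$x_i=\operatorname{Sgn}\Big(\sum_{j=1}^n w_{ij}x_j\Big)\qquad(i=1,\dots,n),\tag{1}$$

where $\operatorname{Sgn}(t)$ is $1$ for $t\ge0$ and $-1$ otherwise. We write $D(\cdot,\cdot)$ for the number of entries in which two vectors, or two matrices, differ. A logarithm without a subscript is natural.

DEFINITION 1. A sample set $\{X^1,\dots,X^m\}\subset\{-1,1\}^n$ is *$r$-storable* if some GHN has stable states $Y^1,\dots,Y^m$ with $D(X^\mu,Y^\mu)\le r$ for all $\mu$.

Let $P_r(m,n)$ be the probability that a uniformly random set of $m$ distinct patterns is $r$-storable. It is nonincreasing in $m$. Nonintegral values of $m$ are rounded down.

DEFINITION 2. A function $C(n)$ is the *asymptotic memory capacity at tolerance* $r=r(n)$ if, for every $\varepsilon\in(0,1)$,

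$$P_r((1-\varepsilon)C(n),n)\to1\quad\text{and}\quad P_r((1+\varepsilon)C(n),n)\to0.$$

THEOREM 1. *Suppose that $r(n)\ge0$ and $r(n)/\log_3\log n\to\rho$. If $\rho<1$, the asymptotic memory capacity of the GHN at tolerance $r$ is*

$$C(n)=\max\Big\{2,\frac1{1-\rho}\Big\}(n-1).$$

*If $\rho\ge1$, then $P_r(An,n)\to1$ for every fixed $A>0$.*

We obtain this from a sharper statement, which gives the necessary tolerance up to a bounded number of bits.

THEOREM 2. *Fix $\varepsilon>0$ and $A>2+\varepsilon$. There is a constant $C$ such that, uniformly for $(2+\varepsilon)n\le m\le An$, a random sample set of size $m$ has the following properties with probability $1-o(1)$.*

(i) *For every GHN and all stable states $Y^1,\dots,Y^m$ of it,*

$$\frac1m\sum_{\mu=1}^m D(X^\mu,Y^\mu)\ge\Big(1-\frac nm\Big)\log_3\log n-C.$$

(ii) *Some GHN with symmetric weights has stable states $Y^1,\dots,Y^m$ with*

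$$\max_\mu D(X^\mu,Y^\mu)\le\Big(1-\frac nm\Big)\log_3\log n+C.$$

The theorem of [7] is the case $r=0$ of Theorem 1. By Theorem 2, the necessary tolerance jumps from $0$ to about $\frac12\log_3\log n$ as the load $m/n$ crosses $2$. Since the network in (ii) is symmetric, Theorem 2 also holds for the ordinary Hopfield network with optimal weights.

The formula has a simple explanation. Above load $2$, almost all the patterns have to be moved very close to one hyperplane $\langle v,x\rangle=0$. A unit vector $v$ can have about $\theta^{-2}$ entries of order $\theta$, spaced $\theta^3$ apart. One well-chosen bit flip therefore reduces $|\langle v,x\rangle|$ from $\theta$ to $\theta^3$, and $\log_3\log n$ rounds bring it down to a negative power of $n$. In each round, about $n$ of the $m$ patterns can be corrected without a flip, by adjusting $v$.

## 3. Lemmas

Throughout this section, $(2+\varepsilon)n\le m\le An$ and $n$ is large. The positive constants $c,C$ depend only on $\varepsilon,A$ and may change from line to line. A *sign matrix* is an element of $\{-1,1\}^{m\times n}$, and $\mathbf X$ is a uniformly random one, with rows $X^\mu$. We write $[m]=\{1,\dots,m\}$, $y_J$ for the restriction of $y$ to $J$, and $\|\cdot\|$ for the Euclidean or operator norm. For $v\in\mathbb R^n$ and $t>0$, put

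$$Q_v(t)=\sum_{j=1}^n\min\{1,v_j^2/t^2\}.$$

We use the following known facts, in which $x$ is uniform on $\{-1,1\}^n$.

* **(F1)** $\|\mathbf X\|\le C\sqrt n$ with probability at least $1-e^{-cn}$ (see [14]).
* **(F2)** For $N\ge k$ and $\gamma>0$, an $N\times k$ matrix of independent random signs has least singular value at most $\gamma(\sqrt N-\sqrt{k-1})$ with probability at most $(C\gamma)^{N-k+1}+e^{-cN}$ [14].
* **(F3)** The distance from $x$ to a fixed subspace of codimension at least $k$ is less than $\sqrt k/2$ with probability at most $2e^{-ck}$ [15].
* **(F4)** For $v\ne0$, $t>0$ and $f\ge1$, we have $P(|\langle v,x\rangle|\le ft)\le Cf\,Q_v(t)^{-1/2}$. This is Esseen's form of the Kolmogorov–Rogozin inequality [16].
* **(F5)** A family $\mathcal F\subset\{-1,1\}^m$ shatters at least $|\mathcal F|$ subsets of $[m]$ (Pajor [17]). Here $I$ is *shattered* if every sign vector on $I$ is the restriction of a member of $\mathcal F$.
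* **(F6)** $N$ affine functions on $\mathbb R^k$ take at most $\sum_{i\le k}2^i\binom Ni$ sign patterns in $\{-,0,+\}^N$. This is the usual count of the faces of a hyperplane arrangement.

Lemmas 1–3 show that storage above load $2$ forces the stored states close to a hyperplane. Lemmas 4 and 5 bound from below the number of flips needed to get there. Lemmas 6 and 7 give a matching construction.

Set

$$\delta=\frac1{\log\log n},\qquad d=\lfloor\delta^3n\rfloor,\qquad M=n^{1/100},$$

and note that

$$\sum_{i\le 6d}2^i\binom{2m}{i}=e^{o(\delta n)}.\tag{2}$$

Call a subspace $V\subset\mathbb R^m$ *regular* if for every $J\subset[m]$ with $|J|\ge n$ there is a subspace $E_J\subset\mathbb R^m$ of dimension at most $d$ such that

$$\operatorname{dist}(y,E_J)\le M\|y_J\|\qquad(y\in V).\tag{3}$$

Every subspace of a regular subspace is regular.

LEMMA 1. *The column space $V$ of $\mathbf X$ is regular with probability at least $1-\exp(-n^{3/2})$.*

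*Proof.* It suffices to treat $|J|=n$. Let $k=\lfloor d/4\rfloor$. Call one of the first $n-k$ rows in $J$ *short* if its distance from the span of the earlier rows in $J$ is less than $\sqrt k/2$. By (F3), the probability that some $J$ has more than $k$ short rows is at most $2^{m+n}(2e^{-ck})^k\le\exp(-n^{3/2})$. Assume that no $J$ does.

Fix $J$, and form a matrix $\mathbf B$ from $n-2k$ of its first $n-k$ rows that are not short. The eigenvalues of $\mathbf B\mathbf B^{\mathrm T}/n$ have sum at most $n$ and product at least $(k/4n)^n$. Suppose that $N$ of them are less than $1/M$. Bounding each of the others by its exponential gives $M^{-N}e^n\ge(k/4n)^n$. Hence $N\le n\log(4en/k)/\log M\le k$, and so

$$\|(\mathbf Xw)_J\|\ge\sqrt{n/M}\,\|w\|$$

on a subspace of $\mathbb R^n$ of codimension at most $3k$.

The squared singular values of $\mathbf X$ add up to $mn$, so $\|\mathbf Xw\|\le\sqrt{mn/k}\,\|w\|$ on a subspace of codimension at most $k$. Since $m/k\le M$, the inequality $\|y\|\le M\|y_J\|$ holds on a subspace $V'$ of codimension at most $d$ in $V$.

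Diagonalize the quadratic form $\|y_J\|^2$ in an orthonormal basis of $V$. Let $E_J$ be spanned by the eigenvectors with eigenvalue less than $M^{-2}$. Then (3) holds, and $\dim E_J\le d$ because $E_J\cap V'=\{0\}$. □

The next lemma is a version of Cover's counting bound that allows small violations of the inequalities. Call $y\in\mathbb R^m$ *large* if $|y_\mu|>M^5$ for at least $\delta m$ indices $\mu$. Define

$$\mathcal F(V)=\{x\in\{-1,1\}^m:\ \text{some large }y\in V\text{ has }x_\mu y_\mu\ge-1\text{ for all }\mu\}.$$

LEMMA 2. *If $V$ is regular, then $|\mathcal F(V)|\le2^me^{-c\delta n}$.*

*Proof.* Call a subset of $[m]$ *quiet* if some large $y\in V$ satisfies $|y_\mu|\le M^2$ on it.

*Step 1. Every set $I$ shattered by $\mathcal F(V)$ with $|I|\ge n+2d$ becomes quiet after the removal of at most $6d$ elements.*

Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the orthogonal complement of $\{y_I:y\in V\}$, and let $e_\mu$ be the coordinate vectors. We claim that fewer than $2d$ indices satisfy $\|\Pi e_\mu\|\le1/(4M)$.

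Otherwise, take a set $T$ of $2d$ such indices and put $J=I\setminus T$. For each $\mu\in T$, some $y\in V$ has $\|y_I-e_\mu\|\le1/(4M)$, and hence $\|y_J\|\le1/(4M)$. By (3), $e_\mu$ is within distance $1/2$ of the restriction of $E_J$ to $I$. The projections of these $2d$ orthonormal vectors onto that space then have squared norms adding up to at least $3d/2$. This is impossible in dimension at most $d$, and the claim follows.

Let $u=\Pi g$, where $g$ is a standard Gaussian vector. Then $\mathbb E\|u\|_1\le m$, and each of the remaining indices has $P(|u_\mu|\le d/(4Mm))\le d/m$. By Markov's inequality, we can fix $u$ in the range of $\Pi$ with $\|u\|_1\le3m$ and with $|u_\mu|>d/(4Mm)$ for all but at most $5d$ indices of $I$.

Since $I$ is shattered, some $x\in\mathcal F(V)$ has $x_\mu|u_\mu|=u_\mu$ on $I$. If $y$ is the large vector associated with $x$, then

$$\sum_{\mu\in I}|u_\mu|(x_\mu y_\mu+1)=\langle u,y_I\rangle+\|u\|_1\le3m.$$

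The terms are nonnegative, so at most $d$ of them exceed $3m/d$. Thus $|y_\mu|\le12M(m/d)^2\le M^2$ for all but at most $6d$ indices of $I$.

*Step 2. There are at most $2^me^{-c\delta n}$ quiet sets.*

Fix $p$ with $1/(2+\varepsilon)<p<1/2$, and define $p'>0$ by $(1-p)(1-p')=1/2$. Form independent random sets $J,J'$ by including each index independently with probability $p$ and $p'$, respectively. Then $J\cup J'$ is a uniformly random subset of $[m]$, and $P(|J|<n)\le e^{-cn}$.

Condition on a set $J$ with $|J|\ge n$, and suppose that a large $y\in V$ shows $J\cup J'$ to be quiet. By (3), some $z\in E_J$ has $\|y-z\|\le M^3\sqrt m$. Hence $|y_\mu-z_\mu|\le M^4$ outside a set $Z$ of size at most $m/M^2\le d$. The set

$$U=\{\mu:|z_\mu|>2M^4\}\setminus Z$$

has at least $\delta m-d$ elements and is disjoint from $J'$. By (F6) and (2), it belongs to a family of $e^{o(\delta n)}$ sets determined by $J$. Therefore

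$$P(J\cup J'\text{ is quiet})\le e^{-cn}+e^{o(\delta n)}(1-p')^{\delta m-d}\le e^{-c\delta n}.$$

Finally, at most $2^me^{-cn}$ subsets of $[m]$ have fewer than $n+2d$ elements. The two steps and (2) thus bound the number of shattered sets by $2^me^{-c\delta n}$, and (F5) applies. □

LEMMA 3. *There is a set $\mathcal E$ of sign matrices, with $P(\mathbf X\in\mathcal E)\le\exp(-n(\log n)^{3/2})$, that has the following property. If the rows of a sign matrix $\mathbf Y\notin\mathcal E$ are all stable in one GHN, then some $v\in\mathbb R^n$ satisfies*

$$Q_v(1)\ge\sqrt n\qquad\text{and}\qquad|\{\mu:|(\mathbf Yv)_\mu|\le1\}|\ge(1-\delta)m.$$

*Proof.* Put $s=\lceil(\log n)^2\rceil$. For $S\subset[n]$ of size $s$, let $V_S$ be the span of the columns outside $S$. Let $\mathcal N$ be the set of vectors in $\{-1,1\}^m$ with fewer than $\delta m$ negative entries, so that $|\mathcal N|\le2^me^{-cn}$.

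Put a matrix in $\mathcal E$ if its column space is not regular, or if there is an $S$ such that $V_S$ is regular and all columns in $S$ belong to $\mathcal F(V_S)\cup\mathcal N$. The columns of $\mathbf X$ in $S$ are independent of each other and of $V_S$. Lemmas 1 and 2 therefore give

$$P(\mathbf X\in\mathcal E)\le\exp(-n^{3/2})+n^s(2e^{-c\delta n})^s\le\exp(-n(\log n)^{3/2}).$$

Now let the rows of $\mathbf Y\notin\mathcal E$ be stable for $\mathbf W$, and put $h=\lfloor n/(3s)\rfloor$. Join each neuron $i$ to $h$ neurons $j\ne i$ with the largest values of $|w_{ij}|$, and let $\tau_i$ be the least of these $h$ values. The resulting graph has average degree at most $2h$. Since $n/(2h+1)\ge s$, Turán's theorem gives an independent set $S$ of size $s$. As $\mathbf Y\notin\mathcal E$, the column $x$ of some $i\in S$ lies outside $\mathcal F(V_S)\cup\mathcal N$.

Let $w$ be the $i$th row of $\mathbf W$, let $z=\mathbf Yw$, and let $y\in V_S$ be the contribution to $z$ of the columns outside $S$. By stability, $x_\mu z_\mu\ge0$, with strict inequality when $x_\mu=-1$. Because $w_{ii}=0$ and $S$ is independent,

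$$\|y-z\|_\infty\le s\tau_i.$$

If $\tau_i=0$, then $z\in V_S$ has at least $\delta m$ nonzero entries, and a large multiple of $z$ puts $x$ in $\mathcal F(V_S)$. Hence $\tau_i>0$. The vector $y/(s\tau_i)$ satisfies the inequalities that define $\mathcal F(V_S)$, so it is not large. Thus $|z_\mu|\le(M^5+1)s\tau_i$ for at least $(1-\delta)m$ indices.

Take $v=w/((M^5+1)s\tau_i)$. Then $Q_v(1)\ge h/((M^5+1)s)^2\ge\sqrt n$, as required. □

The following combinatorial lemma is the source of the base $3$ in the lower bound.

LEMMA 4. *Let $s_1\le\dots\le s_p$ be positive integers, where $p\ge0$. There is a set $\Phi$ of positive integers such that, for every integer $K\ge1$,*

$$\sum_{a\in\Phi\cap[K]}\log(1+1/a)\ge\log(K+1)-p\log3-1,\tag{4}$$

*and, for every $a\in\Phi$,*

$$|\Phi\cap[a]|\le a-2\sum_{i:\,s_i\le a}s_i,\qquad\sum_{i:\,s_i>a}2^{a+1-s_i}\le a+1.\tag{5}$$

*Proof.* Let $q$ be the largest $i$ with $s_i\le i$, or $0$ if there is none. Define

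$$\beta_0=q+1,\qquad\alpha_i=\max\{\beta_{i-1},s_i\},\qquad\beta_i=\alpha_i+2s_i.$$

Let $\Phi$ consist of the positive integers outside the disjoint intervals $[1,\beta_0)$ and $[\alpha_i,\beta_i)$, $1\le i\le p$.

Give each integer $a$ the weight $\log(1+1/a)$, so that $[\alpha,\beta)$ has weight $\log(\beta/\alpha)$. The interval $[1,\beta_0)$ and the next $q$ intervals together form $[1,\beta_q)$, where $\beta_q\le2q^2+q+1\le e\,3^q$. Every later interval has $\beta_i\le3\alpha_i$. This proves (4).

Let $a\in\Phi$, so that $a\ge\beta_0$. If $s_i\le a$ and $\beta_{i-1}\le a$, then $\alpha_i\le a$, and hence $\beta_i\le a$. By induction, all the intervals with $s_i\le a$ lie in $[a]$, which gives the first inequality in (5). In the second, each term with $i\le a$ is at most $1$. For $i>a$ we have $i>q$, so $s_i\ge i+1$, and these terms add up to at most $1$. □

The proof of the next lemma balances the size of a net against a small-ball probability, as in the study of least singular values [14]. Here the balance is needed at about $\log n$ scales at once.

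LEMMA 5. *With probability $1-o(1)$, the following holds for every sign matrix $\mathbf Y$ and every $v$ with $Q_v(1)\ge\sqrt n$. If $R=\{\mu:|(\mathbf Yv)_\mu|\le1\}$, then*

$$D(\mathbf X,\mathbf Y)\ge(|R|-n)\log_3\log n-Cn.$$

*Proof.* *Step 1. Scales.* Let $K=\lfloor\frac16\log_2n\rfloor$. For $1\le k\le K$, let $t_k$ be the largest $t$ with $Q_v(t)\ge4^k$. Then $Q_v(t_k)=4^k$ and $t_K\ge1$. Since $Q_v(2t)\ge Q_v(t)/4$, we have $t_{k+1}\le t_k/2$ for $k<K$. Put $t_k=2^{K-k}t_K$ for $k>K$.

The *level* $\ell(j)$ of a coordinate with $v_j\ne0$ is the least $k\ge1$ with $|v_j|>t_k$. For $k\le K$, at most $4^k$ coordinates have level at most $k$.

For $\mu\in R$, list the levels of the coordinates $j$ with $v_j\ne0$ at which $X^\mu$ and $Y^\mu$ differ. Let $\Phi_\mu$ be the set that Lemma 4 assigns to this list. We shall prove that, with probability $1-o(1)$, all $\mathbf Y$ and $v$ satisfy

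$$\sum_{\mu\in R}|\Phi_\mu\cap[k]|\le nk+C_1n\sqrt k\qquad(1\le k\le K).\tag{6}$$

*Step 2. Discretization.* Fix $k$, and rescale $v$ and the numbers $t_a$ so that $t_k=1$. The rows in $R$ still satisfy $|(\mathbf Yv)_\mu|\le t_K$.

Let $H=\{j:|v_j|>1\}$. Then $|H|\le n^{1/3}$ and $\|v_{H^c}\|\le2^k$. Form $\tilde v$ by rounding the entries outside $H$ toward zero to multiples of $n^{-1/2}$. Then $\|v-\tilde v\|\le1$. The map $v\mapsto Q_v(t)^{1/2}$ has Lipschitz constant $1/t$, so

$$Q_{\tilde v}(t_a)^{1/2}\ge2^a-1\ge2^{a-1}\qquad(1\le a\le k).$$

Write $x^F$ for $x$ with the bits in $F$ flipped. For integers $1\le a\le k$, $0\le u\le k/2$ and $1\le f\le n^2$, let

$$\Sigma(a,u,f)=\Big\{x\in\{-1,1\}^n:\ |\langle\tilde v,x^F\rangle|\le ft_a\text{ for some }F\subset H\text{ with }\sum_{j\in F}\ell(j)=u\Big\}.$$

The integer $u$ has at most $e^{\pi\sqrt{2u/3}}\le e^{2\sqrt k}$ partitions, and each partition is the list of levels of at most $4^u$ sets $F$. By (F4),

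$$2^{-n}|\Sigma(a,u,f)|\le Cf\,e^{2\sqrt k}\,2^{-(a-2u)}.\tag{7}$$

As $v$ varies, the indexed system of all these sets takes at most $(C2^k)^n$ values. Indeed, it is determined by the following data.

* The set $H$ and the levels on it, for which there are $e^{o(n)}$ choices.
* The vector $\tilde v_{H^c}$. Comparing volumes gives at most $(C2^k)^n$ choices.
* The signs of the quantities $\langle v_H,\xi\rangle+q\pm ft_a$, where $\xi\in\{-1,1\}^H$, $q\in n^{-1/2}\mathbb Z$ and $|q|\le n$. These are at most $2^{n^{1/3}}n^5$ affine functions of the at most $2n^{1/3}$ real variables $(v_H,t_1,\dots,t_k)$. By (F6), there are $\exp(O(n^{2/3}))$ choices.

*Step 3. Proof of (6).* Work on the event in (F1). Let $R'$ be the set of $\mu\in R$ for which $\Phi_\mu\cap[k]$ is nonempty. For $\mu\in R'$, let $a_\mu$ be its largest element. Let $F_\mu$ be the set of flipped coordinates of level at most $a_\mu$, and let $u_\mu$ be the sum of their levels. By (5),

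$$|\Phi_\mu\cap[k]|\le a_\mu-2u_\mu,$$

and in particular $u_\mu\le k/2$.

A flip of level $s>a_\mu$ changes the inner product with $v$ by at most $2t_{s-1}\le2\cdot2^{a_\mu+1-s}t_{a_\mu}$. The second inequality in (5) therefore gives

$$|\langle v,(X^\mu)^{F_\mu}\rangle|\le t_K+2(a_\mu+1)t_{a_\mu}\le(2k+3)t_{a_\mu}.$$

For all $\mu\in[m]$, put $f_\mu=2k+3+\lceil|\langle v-\tilde v,X^\mu\rangle|\rceil$. Since $v-\tilde v$ vanishes on $H$ and $t_{a_\mu}\ge1$,

$$X^\mu\in\Sigma(a_\mu,u_\mu,f_\mu)\qquad(\mu\in R').\tag{8}$$

By (F1), $\sum_\mu f_\mu\le Ckm$, and so $\prod_\mu f_\mu\le(Ck)^m$. There are at most $(Ck)^{3m}$ choices for $R'$ and the integers $a_\mu,u_\mu,f_\mu$.

Fix these data and the system of sets. The events in (8) are then independent, with probabilities bounded by (7). If (6) fails at $k$, then $\sum_{\mu\in R'}(a_\mu-2u_\mu)>nk+C_1n\sqrt k$. The probability that this happens on the event in (F1) is thus at most

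$$(C2^k)^n\,(Ck)^{4m}\,(Ce^{2\sqrt k})^m\,2^{-nk-C_1n\sqrt k}\le e^{-n},$$

provided that $C_1$ is a large enough constant. Summing over $k\le K$ proves (6).

*Step 4. Summation over the scales.* Let $N(a)$ be the number of $\mu\in R$ with $a\in\Phi_\mu$. By (6), the first $K$ partial sums of $N(a)$ are at most those of $n+C_1n/\sqrt a$. The weights $\log(1+1/a)$ are positive and decreasing, so summation by parts gives

$$\sum_{a\le K}N(a)\log(1+1/a)\le n\log(K+1)+Cn.$$

By (4), the left side is at least $|R|(\log(K+1)-1)-D(\mathbf X,\mathbf Y)\log3$. Since $\log(K+1)=\log\log n+O(1)$, the lemma follows. □

We turn to the construction. Its linear step is a variant of Kashin's representation; compare [18].

LEMMA 6. *There are constants $\eta_0,C_2>0$ with the following property. Let $1/\log_2n\le\eta\le\eta_0$. Fix $B\subset[n]$ with $|B|\ge n-\sqrt n$, and $R\subset[m]$ with $|R|=\lceil(1-3\eta)n\rceil$. With probability at least $1-e^{-\sqrt n}$, for every $y\in\mathbb R^m$ there is a $w$ supported on $B$ such that*

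$$(y+\mathbf Xw)_R=0,\qquad\|y+\mathbf Xw\|_\infty\le C_2\eta^{-3}\|y\|/\sqrt m.$$

*Proof.* Let $\mathbf Z$ consist of the columns of $\mathbf X$ in $B$, and put $t=\lceil\eta n\rceil$. There are at most $(eA/\eta)^t$ sets $T\subset R^c$ of size $t$, and each satisfies $|B|-|R\cup T|\ge t$. Apply (F2) to each of them, with $\gamma$ a small constant multiple of $\eta$. Except with probability $2^{-t}+(eA/\eta)^te^{-cn}$, we get

$$\|\mathbf Z^{\mathrm T}u\|\ge c\eta^2\sqrt n\,\|u\|$$

for every $T$ and every $u$ supported on $R\cup T$. If $\eta_0$ is small, this and (F1) hold together with the stated probability.

Suppose that $\mathbf Z^{\mathrm T}u=0$. Let $T$ index the $t$ entries of $u_{R^c}$ that are largest in absolute value. Write $u=u'+u''$, where $u'$ is the part on $R\cup T$. Then $\|u''\|\le\|u_{R^c}\|_1/\sqrt t$, and $\mathbf Z^{\mathrm T}u'=-\mathbf Z^{\mathrm T}u''$ gives $\|u'\|\le C\eta^{-2}\|u''\|$. Consequently

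$$\langle u,y\rangle\le\lambda\|u_{R^c}\|_1,\qquad\text{where }\lambda=C_2\eta^{-3}\|y\|/\sqrt m.$$

By the separation theorem, $y$ belongs to the sum of the column space of $\mathbf Z$ and the compact convex set $\{z:z_R=0,\ \|z\|_\infty\le\lambda\}$. □

LEMMA 7. *With probability $1-o(1)$, there are a sign matrix $\mathbf Y$ and a vector $v$ with no zero entry such that $\mathbf Yv=0$ and*

$$D(X^\mu,Y^\mu)\le(1-n/m)\log_3\log n+C\qquad(1\le\mu\le m).$$

*Proof.* A *ladder* of step $\theta$, height $N$ and multiplicity $g$ consists of $N$ groups of $g$ coordinates, with $v$ equal to $j\theta$ on the $j$th group. A row is *mixed* on the ladder if it takes both signs on every group. For such a row, one flip can change its inner product with $v$ by any of the numbers $\pm2j\theta$, $1\le j\le N$. A random row fails to be mixed with probability at most $N2^{1-g}$.

*Step 1. Layout.* Put

$$\theta_l=2^{-3^l-2^l},\qquad N_l=16^l\theta_l/\theta_{l+1}=2^{2\cdot3^l+2^l+4l},\qquad g_l=3\log_2N_l+2.$$

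Fix an integer $l_0\ge4$ with $2^{l_0}\ge\max\{1/\eta_0,2C_2\}$. Let $L$ be the largest integer with $N_L\le n^{2/5}$. Then $3^L\le\log_2n$. Also $\theta_l^2\le1/N_l$ for $l\ge4$, so $\theta_{L+1}\le n^{-1/5}$. Reserve the following disjoint sets of coordinates in advance.

* For $l_0\le l\le L$, a *main ladder* of step $\theta_{l+1}$, height $N_l$ and multiplicity $g_l$.
* Twenty *final ladders* of height $N=\lceil n^{1/10}\rceil$ and multiplicity $2\lceil\log_2n\rceil$. Their steps are $\gamma N^p$, $0\le p\le19$, where $\gamma=n^{-1/6}N^{-20}$.
* A *binary block* of $b$ coordinates, where $b$ is a constant chosen below.

At most $\sqrt n$ coordinates are reserved. Let $B$ be the set of the others. Initially $\mathbf Y=\mathbf X$, and $v$ is zero outside the ladders. The $l$th main ladder contributes at most

$$g_lN_l^3\theta_{l+1}^2=g_l2^{12l-2^l}$$

to $\|v\|^2$, and the final ladders contribute $o(1)$. Hence $\|v\|\le C$.

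Arrange the rows on a cycle. Let $R_{l_0},\dots,R_L$ be arcs laid end to end around it, with $|R_l|=\lceil(1-3\cdot2^{-l})n\rceil$. With probability $1-o(1)$, the event in (F1) and the following three statements hold.

* The conclusion of Lemma 6 holds for each $R_l$, with $\eta=2^{-l}$.
* For each $l$, at most $m/N_l^2$ rows are not mixed on the $l$th main ladder.
* Every row is mixed on every final ladder.

The first and third follow from union bounds. For the second, the expected number of such rows is at most $m/(2N_l^2)$. Chebyshev's inequality bounds the total failure probability by $\sum_l2N_l^2/m=o(1)$.

We now modify $\mathbf Y$ and $v$, and write $y=\mathbf Yv$ for the current residual. No bit in $B$ is ever flipped, so Lemma 6 can always be used to adjust $v$ on $B$. Each ladder is used only once.

*Step 2. The binary block.* Initially $\|y\|\le C\sqrt m$. Lemma 6 with $R_{l_0}$ makes $\|y\|_\infty\le C_3$, where $C_3$ does not depend on $b$. Choose $b$ with $2^b\theta_{l_0}\ge C_3$, and give the binary block the values $2^p\theta_{l_0}$, $0\le p<b$. Its signed sums are all the odd multiples of $\theta_{l_0}$ of absolute value less than $2^b\theta_{l_0}$. By choosing these $b$ bits in each row, we obtain $\|y\|_\infty\le\theta_{l_0}$.

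*Step 3. The main ladders.* Suppose that $\|y\|\le2\theta_l\sqrt m$, as is now true for $l=l_0$. Lemma 6 makes $y$ vanish on $R_l$, with

$$\|y\|_\infty\le2C_28^l\theta_l\le16^l\theta_l=N_l\theta_{l+1}.$$

In each mixed row outside $R_l$, at most one flip in the $l$th main ladder gives $|y_\mu|\le\theta_{l+1}$. Leave the other rows alone. Afterwards

$$\|y\|^2\le m\theta_{l+1}^2+\frac m{N_l^2}(N_l\theta_{l+1})^2=2m\theta_{l+1}^2.$$

We can therefore carry out this step for $l=l_0,\dots,L$ in turn.

*Step 4. The final ladders.* One more use of Lemma 6 with $R_{l_0}$ gives $\|y\|_\infty\le Cn^{-1/5}$. Round every entry of $v$ outside the final ladders to a nearest nonzero multiple of $2\gamma$. Now $v$ has no zero entry, and

$$\|y\|_\infty\le Cn^{-1/5}+2\gamma n<\gamma N^{20}.$$

The groups of the final ladders have even size, so each $y_\mu/(2\gamma)$ is an integer. Write its absolute value in base $N$. It has at most twenty digits, and each nonzero digit is cancelled by one flip in the corresponding final ladder. This makes $y=0$.

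*Step 5. The number of flips.* Let $L'=L-l_0+1$, so that $L'\le\log_3\log n$. The arcs have total length at least $(L'-1)n$, and hence every row lies in at least $(L'-1)n/m-1$ of them. Each row is therefore changed in at most $(1-n/m)L'+2+b+20$ bits. □

## 4. The Proof of the Main Theorem

For $m\le An$, the rows of $\mathbf X$ are distinct except with probability at most $m^22^{-n}$. Given that they are distinct, they form a uniformly random sample set. We may therefore work with independent patterns.

We first recall why exact storage is possible below load $2$. This is one half of the theorem of [7]. We do not use the proof given there, because Lemma 6 of [7] asserts a superexponentially small singularity probability, whereas a zero column alone has probability about $2^{-n}$.

Instead we use Tikhomirov's extension [10, Theorem 1.2] of the Cover–Wendel formula. For $m>k$, it states that the convex hull of $m$ independent uniform points of $\{-1,1\}^k$ contains the origin with probability at most

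$$2^{1-m}\sum_{j=k}^{m-1}\binom{m-1}{j}+2e^{-ck},\tag{9}$$

where $c>0$ is absolute.

For neuron $i$, the vectors $(X^\mu_iX^\mu_j)_{j\ne i}$, $1\le\mu\le m$, are independent and uniform in $\{-1,1\}^{n-1}$. If their convex hull misses the origin, a separating vector gives weights for which the $i$th equation in (1) holds at every pattern. For $k=n-1$ and $m=\lfloor(2-\varepsilon)n\rfloor$ with $0<\varepsilon<1$, the bound (9) is exponentially small. A union bound over the neurons gives

$$P_0((2-\varepsilon)n,n)\to1.\tag{10}$$

*Proof of Theorem 2.* (i) The number of sign matrices within distance $m\log\log n$ of a given one is at most

$$(mn+1)^{m\log\log n}=\exp\big(O(n\log n\log\log n)\big).$$

By the probability bound in Lemma 3, with probability $1-o(1)$ no member of $\mathcal E$ lies within this distance of $\mathbf X$. Assume this, together with the conclusion of Lemma 5.

Let $\mathbf Y$ have as its rows stable states $Y^1,\dots,Y^m$ of some GHN. If $D(\mathbf X,\mathbf Y)>m\log\log n$, there is nothing to prove. Otherwise $\mathbf Y\notin\mathcal E$, and Lemma 3 supplies a vector $v$ to which Lemma 5 applies. Since $\delta\log\log n=1$,

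$$D(\mathbf X,\mathbf Y)\ge\big((1-\delta)m-n\big)\log_3\log n-Cn\ge(m-n)\log_3\log n-C'n.$$

Dividing by $m$ proves (i).

(ii) Take $\mathbf Y$ and $v$ from Lemma 7, and put $w_{ij}=-v_iv_j$ for $i\ne j$. This is the familiar network with energy $\langle v,x\rangle^2$. It appears in number partitioning [19] and, with constant $v$, as an extremal example for the number of local optima of a quadratic function [20]. For every row $x$ of $\mathbf Y$,

$$\sum_{j\ne i}w_{ij}x_j=v_i^2x_i-v_i\langle v,x\rangle=v_i^2x_i.$$

Since $v_i\ne0$, every row of $\mathbf Y$ is stable. □

*Proof of Theorem 1.* Let $m/n\to\alpha$ with $2<\alpha<\infty$. Theorem 2 shows that

$$P_r(m,n)\to\begin{cases}1,&1-1/\alpha<\rho,\\ 0,&1-1/\alpha>\rho.\end{cases}\tag{11}$$

Suppose that $\rho<1$, and put $\alpha^*=\max\{2,1/(1-\rho)\}$. For $\alpha>\alpha^*$, the second case of (11) applies. For $\alpha<\alpha^*$, we have $P_r(m,n)\to1$. This follows from (10) when $\alpha^*=2$, and from the first case of (11) when $\alpha^*>2$, using monotonicity in $m$ in both cases. Hence the capacity is $\alpha^*(n-1)$.

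If $\rho\ge1$, the first case of (11) applies to every $\alpha>2$, and monotonicity gives the last assertion. □

## 5. Conclusion

We have determined how the capacity of the GHN depends on the permitted error, throughout the range of linear loads. The value $2n$ remains the capacity for tolerances up to $\frac12\log_3\log n$, and this range is asymptotically the best possible. Above load $2$, the necessary and sufficient tolerance is $(1-n/m)\log_3\log n+O(1)$ bits per pattern.

As in [7], storage here concerns stable states only, and no claim is made about their basins of attraction. The necessary tolerance in the transition range $m=2n+o(n)$ is not determined by these results.

## References

[1] Hopfield, J. J.: Neural networks and physical systems with emergent collective computational abilities, *Proc. Nat. Acad. Sci. USA*, **79** (1982), 2554–2558.

[2] McEliece, R. J., Posner, E. C., Rodemich, E. R. and Venkatesh, S. S.: The capacity of the Hopfield associative memory, *IEEE Trans. Inform. Theory*, **33** (1987), 461–482.

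[3] Amit, D. J., Gutfreund, H. and Sompolinsky, H.: Storing infinite numbers of patterns in a spin-glass model of neural networks, *Phys. Rev. Lett.*, **55** (1985), 1530–1533.

[4] Newman, C. M.: Memory capacity in neural network models: rigorous lower bounds, *Neural Networks*, **1** (1988), 223–238.

[5] Komlós, J. and Paturi, R.: Convergence results in an associative memory model, *Neural Networks*, **1** (1988), 239–250.

[6] Ma, J.: The asymptotic memory capacity of the generalized Hopfield network, *Neural Networks*, **12** (1999), 1207–1212.

[7] Wu, J., Ma, J. and Cheng, Q.: Further results on the asymptotic memory capacity of the generalized Hopfield network, *Neural Processing Letters*, **20** (2004), 23–38.

[8] Cover, T. M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.*, **EC-14** (1965), 326–334.

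[9] Gardner, E.: The space of interactions in neural network models, *J. Phys. A*, **21** (1988), 257–270.

[10] Tikhomirov, K.: On the probability that convex hull of random points contains the origin, arXiv:2304.13133, 2023.

[11] Xie, X.: Boolean threshold functions, neuron capacity, and memory retrieval, arXiv:2609.29756, 2026.

[12] Gardner, E. and Derrida, B.: Optimal storage properties of neural network models, *J. Phys. A*, **21** (1988), 271–284.

[13] Venkatesh, S. S. and Psaltis, D.: On reliable computation with formal neurons, *IEEE Trans. Pattern Anal. Mach. Intell.*, **14** (1992), 87–91.

[14] Rudelson, M. and Vershynin, R.: Smallest singular value of a random rectangular matrix, *Comm. Pure Appl. Math.*, **62** (2009), 1707–1739.

[15] Rudelson, M. and Vershynin, R.: Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.*, **18** (2013), no. 82.

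[16] Esseen, C.-G.: On the concentration function of a sum of independent random variables, *Z. Wahrsch. Verw. Gebiete*, **9** (1968), 290–308.

[17] Pajor, A.: *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann: Paris, 1985.

[18] Lyubarskii, Yu. and Vershynin, R.: Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory*, **56** (2010), 3491–3501.

[19] Mertens, S.: Phase transition in the number partitioning problem, *Phys. Rev. Lett.*, **81** (1998), 4281–4284.

[20] Spink, H.: Local maxima of quadratic Boolean functions, arXiv:1310.1570, 2013.
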